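\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Wt}{\widetilde{\mathcal{W}}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Rt}{\widetilde{\mathrm{Ric}}}
\newcommand{\pf}{\noindent{\it Proof:} }

\title{\textsc{Ricci Curvature of the Modified $\mathbb{H}^{-1}$ Metric:\\
Spin Systems beyond the Dobrushin Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

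\begin{document}
\maketitle

\begin{abstract}
\noindent
Besides the usual transport metric, Karatzas, Maas and Schachermayer exhibited a ``modified weighted $\mathbb{H}^{-1}$'' metric in which a reversible Markov chain is the gradient flow of relative entropy. We study the convexity of entropy along the geodesics of this second metric, for the heat-bath dynamics of a strictly positive measure on $\{-1,1\}^n$. If the discrete Hessian of the log-density has operator norm at most $\beta$ and rows of Euclidean length at most $\sigma$, the resulting Ricci curvature is at least $(1-\beta-C_0\sigma^2)/2$ whenever this number is nonnegative. Here $C_0$ is universal, and the threshold $\beta=1$ is sharp. For Ising models with small $\sigma$, by contrast, the transport metric can have nonnegative curvature in all external fields only under the Dobrushin condition, up to an error $O(\sigma^2)$. For the zero-field Sherrington--Kirkpatrick model at a fixed inverse temperature in $(0,1/25]$, with high probability the modified curvature is at least $1/5$, while the usual one is below a negative multiple of $\sqrt n$. Where our lower bound is positive, it yields contraction, HWI and isoperimetric inequalities with constants independent of $n$.
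\end{abstract}

\noindent{\it Keywords and Phrases:} Markov Chain; Relative Entropy; Gradient Flow; Ricci Curvature; Spin Glass.

\noindent{\it AMS 2020 Subject Classifications:} 60J27; 60K35; 49Q22; 82C44.

\section{Introduction and Summary}

Under detailed balance, the time-marginals of a finite \textsc{Markov} chain form the gradient flow of relative entropy for the transport metric of \textsc{Maas} (2011) and \textsc{Mielke} (2011). The convexity of entropy along its geodesics defines the \textsc{Ricci} curvature $\Ric$ of \textsc{Erbar \& Maas} (2012) and \textsc{Mielke} (2013). As an example of non-uniqueness, \textsc{Karatzas, Maas \& Schachermayer} (2021), cited below as [KMS], write down in their subsection 8.3.2 a second metric with the same curves of steepest descent. {\it What is the curvature $\Rt$ of this second metric? Can it be positive where the first is not?}

We answer these questions for the heat-bath dynamics of spin systems. The two curvatures turn out to respond to different norms of the interaction. For an \textsc{Ising} model whose interaction matrix $J$ has rows of Euclidean length at most $\sigma\le 1$, we prove
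\begin{equation}\label{intro}
\inf_{\text{fields}}\ \Ric\ \le\ 1-\max_i\sum_j|J_{ij}|+C\sigma^2,
\qquad
\inf_{\text{fields}}\ \Rt\ \ge\ \frac12\Big(1-\|J\|_{\rm op}-C_0\sigma^2\Big),
\end{equation}
the second inequality provided its right-hand side is nonnegative. The constants are universal. The second inequality is our main result; it holds for interactions of any order, with the discrete Hessian of the Hamiltonian in place of $J$. Since the operator norm sees cancellations between couplings, it applies to spin glasses at high temperature, where the row sums in the first inequality diverge. The curvature bounds for interacting spins that we know of all require control of such sums; cf.\ Remark \ref{earlier}.

The difference has a simple source. In the modified metric, the flux that moves the mass is itself a discrete gradient, so it sums to zero around every square of the hypercube. This converts the dangerous first-order terms of the \textsc{Bochner} formula into a bilinear form in $J$.

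\smallskip\noindent
{\it Preview:} Section \ref{sec2} defines the two metrics. Section \ref{sec3} characterizes the modified curvature for any finite reversible chain, and shows that it is monotone along the \textsc{R\'enyi} entropies. Section \ref{sec4} derives a \textsc{Bochner}-type identity for heat-bath dynamics, which leads in Section \ref{sec5} to the main Theorem \ref{main}. The transport metric and the \textsc{Sherrington--Kirkpatrick} model are treated in Section \ref{sec6}. Section \ref{sec7} deduces an isoperimetric inequality of \textsc{Talagrand} type.

\section{The Setting}\label{sec2}

Consider an irreducible chain on a finite set $\cS$, with rates $\kappa(x,y)$, generator $\cK$ and semigroup $T_t=e^{t\cK}$, in detailed balance with $Q=(q(x))_{x\in\cS}$. We write $\E$ for the mean under $Q$, and $\cL$ for the manifold of likelihood ratios $\ell>0$, $\E\,\ell=1$. Sums $\sum_e$ run over unoriented edges $e=\{x,y\}$, with conductances $c_e=q(x)\kappa(x,y)>0$. Thus the \textsc{Dirichlet} form is $\cE(f,g)=\sum_e c_e\nabla f\,\nabla g$, where $\nabla f=f(y)-f(x)$.

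Let $\Phi_1(r)=r\log r$, and $\Phi_m(r)=(r^m-1)/(m-1)$ for $1<m\le2$. For $\Phi=\Phi_m$, the relative entropy and the \textsc{Fisher} information are $H(\ell)=\E\,\Phi(\ell)$ and $I(\ell)=\cE(\ell,\Phi'(\ell))$. On each edge we interpolate $\ell$ linearly, and set
\begin{equation}\label{theta}
\theta_e(p):=(1-p)\,\ell(x)+p\,\ell(y),\qquad
\frac1{\Theta_e}:=\int_0^1\Phi''\big(\theta_e(p)\big)\ud p,
\qquad\text{so that}\quad \Theta_e\nabla\Phi'(\ell)=\nabla\ell .
\end{equation}
For $m=1$, the weight $\Theta_e=\Theta(\ell(x),\ell(y))$ is the logarithmic mean.

Every tangent vector to $\cL$ has the form $\cK u$, with $u$ unique up to a constant. Its squared length in the {\it transport metric} is the minimum of $\sum_e c_eG_e^2/\Theta_e$ over all fluxes $G$ with divergence $\cK u$. The {\it modified metric} of [KMS] uses the particular flux $G=\nabla u$:
\begin{equation}\label{A}
\|\cK u\|_\ell^2\,:=\,A(\ell,u)\,:=\,\sum_e A_e,\qquad A_e:=c_e\,\frac{(\nabla u)^2}{\Theta_e}.
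\end{equation}
By \eqref{theta} we have $\langle\cK\ell,\cK u\rangle_\ell=\cE(\Phi'(\ell),u)=-\mathrm{d}H_\ell(\cK u)$. Hence $\operatorname{grad}H=-\cK\ell$ and $A(\ell,\ell)=I(\ell)$, and $T_t$ is the gradient flow of $H$.

Let $\Wt$ be the Riemannian distance of \eqref{A}. For a constant $M$ that depends on the chain, we have $M^{-1}|f|^2\le\|f\|^2_\ell\le M|f|^2/\min\ell$. Therefore $\Wt(\ell_0,\ell_1)$ is at least a multiple of $|\ell_0-\ell_1|$. It is at most a multiple of $|\ell_0-\ell_1|^{1/2}$: take the polygonal path through the points $(1-\varepsilon)\ell_k+\varepsilon$, $k=0,1$, with $\varepsilon=\min(1,|\ell_0-\ell_1|)$. So the completion of $(\cL,\Wt)$ is the closed simplex $\overline\cL$. This is a compact length space, hence geodesic, and $H$ is continuous on it.

\begin{defn}{\bf Modified \textsc{Ricci} Curvature:}
We denote by $\Rt_m$ the supremum of those $\lambda\in\R$ for which
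\begin{equation}\label{convex}
H(\ell_s)\le(1-s)H(\ell_0)+sH(\ell_1)-\frac\lambda2\,s(1-s)\,\Wt^2(\ell_0,\ell_1),\qquad0\le s\le1,
\end{equation}
holds along every constant-speed geodesic of $(\overline\cL,\Wt)$. The same recipe with the transport metric gives $\Ric_m$; cf.\ Definition 9.1 in [KMS]. We drop the subscript when $m=1$.
\end{defn}

\section{Convexity, Contraction, and the HWI Inequality}\label{sec3}

We introduce the dissipation rate of the metric along the flow,
\begin{equation}\label{B}
B(\ell,u):=-\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}A(T_t\ell,T_tu).
\end{equation}
The next result is an instance of the Eulerian calculus of \textsc{Otto \& Westdickenberg} (2005) and \textsc{Daneri \& Savar\'e} (2008). We include their argument, because geodesics may touch the boundary of $\overline\cL$.

\begin{prop}\label{equiv}
For $\lambda\in\R$ and $m\in[1,2]$, the following are equivalent:
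\begin{enumerate}
\item[(a)] $B(\ell,u)\ge2\lambda A(\ell,u)$ for all $\ell>0$ and all $u$;
\item[(b)] $A(T_t\ell,T_tu)\le e^{-2\lambda t}A(\ell,u)$ for all $\ell>0$, all $u$, and all $t\ge0$;
\item[(c)] $\Rt_m\ge\lambda$.
\end{enumerate}
\end{prop}

\pf Both $A$ and $B$ are homogeneous of degree $m-2$ in $\ell$, so the normalization of $\ell$ is immaterial. The equivalence of (a) and (b) is clear. The differential of the gradient flow $T_t$ maps $\cK u$ to $\cK T_tu$, so $B(\ell,u)=2\operatorname{Hess}_\ell H(\cK u,\cK u)$. Since short Riemannian geodesics are minimizing, (c) implies (a).

Assume (b). Let $(\ell_s)_{0\le s\le1}$ be a smooth curve in $\cL$ of constant speed $L$, with $\partial_s\ell_s=\cK u_s$, and put $\hat\ell_s=T_{st}\ell_s$. Then $\partial_s\hat\ell_s-t\cK\hat\ell_s=\cK T_{st}u_s$. Taking squared norms at $\hat\ell_s$ gives
\[
\|\partial_s\hat\ell_s\|^2+2t\,\partial_sH(\hat\ell_s)+t^2I(\hat\ell_s)=A(T_{st}\ell_s,T_{st}u_s)\le e^{-2\lambda st}L^2 .
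\]
We integrate in $s$ and minimize over curves, to obtain
\[
\Wt^2(\ell_0,T_t\ell_1)+2t\big(H(T_t\ell_1)-H(\ell_0)\big)\le\Wt^2(\ell_0,\ell_1)\int_0^1e^{-2\lambda st}\ud s .
\]
This extends to $\overline\cL$ by continuity. Now let $(\ell_s)$ be a geodesic of length $L$. Apply the last inequality to the pairs $(\ell_0,\ell_s)$ and $(\ell_1,\ell_s)$, and add with weights $1-s$ and $s$. By the triangle inequality, the squared distances on the left add up to at least $s(1-s)L^2$. Thus
\[
2t\big(H(T_t\ell_s)-(1-s)H(\ell_0)-sH(\ell_1)\big)\le\big(-\lambda t+o(t)\big)\,s(1-s)L^2,
\]
and $t\downarrow0$ gives \eqref{convex}. \qed

\begin{rem}\label{cons}
{\it Consequences:} Suppose $\Rt_m\ge\lambda$. Then (b) gives the contraction properties
\[
\Wt(T_t\ell_0,T_t\ell_1)\le e^{-\lambda t}\,\Wt(\ell_0,\ell_1),\qquad I(T_t\ell)\le e^{-2\lambda t}I(\ell).
\]
The slope of $H$ at $\ell_0\in\cL$ is $\sqrt{I(\ell_0)}$, so letting $s\downarrow0$ in \eqref{convex} gives the HWI inequality
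\[
H(\ell_0)-H(\ell_1)\le\sqrt{I(\ell_0)}\ \Wt(\ell_0,\ell_1)-\frac\lambda2\,\Wt^2(\ell_0,\ell_1),
\]
as in \textsc{Otto \& Villani} (2000) and Theorem 9.6 of [KMS]. For $\lambda>0$, it contains the \textsc{Talagrand} and modified log-\textsc{Sobolev} inequalities $\frac\lambda2\Wt^2(\ell,1)\le H(\ell)\le I(\ell)/(2\lambda)$.
\end{rem}

The modified metric depends linearly on $\Phi$. This lets us pass from one entropy to another.

\begin{prop}\label{mono}{\bf Monotonicity in the Exponent:}
The function $m\mapsto\Rt_m$ is nondecreasing on $[1,2]$, and $\Rt_2$ is the spectral gap of $-\cK$.
\end{prop}

\pf Suppose (b) holds for some $m<2$. Apply it to $\ell+a$ with $a>0$, noting $T_t(\ell+a)=T_t\ell+a$. For $m<m'<2$ we have
$\int_0^\infty(r+a)^{m-2}a^{m'-m-1}\ud a=\text{const}\cdot r^{m'-2}$.
By \eqref{theta}, integration in $a$ against $a^{m'-m-1}$ therefore gives (b) for $m'$. For $m'=2$, multiply instead by $a^{2-m}$ and let $a\to\infty$. Finally, for $m=2$ we have $A=2\,\cE(u,u)$, and the best $\lambda$ in (b) is the spectral gap. \qed

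\smallskip
On a tree, a flux is determined by its divergence and the two metrics coincide. For such chains, then, the curvatures $\Ric_m$ of \textsc{Erbar \& Maas} (2014) are also monotone in $m$. {\it From now on we take $m=1$.}

\section{Heat-Bath Dynamics; A \textsc{Bochner}-Type Identity}\label{sec4}

Let $\cS=\{-1,1\}^n$ and $q>0$, and write $x^i$ for $x$ with its $i$th spin reversed. The heat-bath dynamics is
\[
\cK=\sum_{i=1}^n\cK_i,\qquad\cK_iu(x)=\kappa_i(x)\big[u(x^i)-u(x)\big],\qquad
\kappa_i(x)=\frac{q(x^i)}{q(x)+q(x^i)} .
\]
We put $\pi_i(x):=1-\kappa_i(x)=\kappa_i(x^i)$ and $\bar\ell_i:=\ell+\cK_i\ell$. The discrete Hessian $J(x)$ of $\log q$ is the symmetric matrix with zero diagonal and entries
\begin{equation}\label{J}
J_{ij}(x):=\frac{x_ix_j}4\,\tau_{ij}(x),\qquad\tau_{ij}(x):=\log\frac{q(x)\,q(x^{ij})}{q(x^i)\,q(x^j)},\qquad i\ne j .
\end{equation}
We set $\tau_{ii}=0$, and measure the interaction by
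\begin{equation}\label{beta}
\beta:=\max_x\|J(x)\|_{\rm op},\qquad\sigma^2:=\max_{x,i}\sum_jJ_{ij}(x)^2\ \le\ \beta^2 .
\end{equation}
For the \textsc{Ising} model $q(x)\propto\exp\big(\frac12\langle x,Jx\rangle+\langle f,x\rangle\big)$, with $J$ symmetric and zero on the diagonal, we have $J(x)\equiv J$ for every external field $f$. {\it Below, $C$ denotes a universal constant whose value may change, and integrals with unspecified limits are over $p\in[0,1]$.}

\subsection{Edges and Squares}

For an edge $e=\{x,y\}$ with $y=x^i$, we abbreviate $c=c_e$, $\theta=\theta_e$, $\Theta=\Theta_e$, and
\[
r=\ell(x),\quad s=\ell(y),\quad v=u(y)-u(x),\quad F(p)=\frac v{\theta(p)},\quad
w=\Theta\int\frac{1-p}{\theta}\ud p\in(0,1).
\]
When the vertex and direction need to be shown, we write $w_i(x)$ and $\Theta_i(x)$. Directly from the definitions,
\begin{equation}\label{w}
A_e=c\int\theta F^2\ud p,\qquad w_i(y)=1-w_i(x),\qquad rw+s(1-w)=\Theta .
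\end{equation}
Also $\int\theta^{-2}\ud p=1/(rs)$, so that $\Theta^2\ge rs$.

\begin{lem}\label{edge}
The function $\omega(p):=p-1+2ps/\theta(p)$ takes values in $[-1,2]$, and
\[
\int\frac{(1-p)\,\omega}{\theta^2}\ud p=0,\qquad
\int\frac{p\,\omega}{\theta^2}\ud p=\int\frac p{\theta^2}\ud p,\qquad
\int\frac\omega\theta\ud p=\frac w\Theta .
\]
\end{lem}

\pf The range follows from $0\le ps\le\theta$. The functions $p(1-p)^2/\theta^2$ and $p^2(1-p)/\theta^2$ vanish at $0$ and $1$, and have derivatives $-(1-p)\omega/\theta^2$ and $p(1-\omega)/\theta^2$. This gives the first two identities. Adding them with weights $r,s$ yields $\int\omega/\theta=\int ps/\theta^2$, whereas the definition of $\omega$ yields $\int\omega/\theta=2\int ps/\theta^2-w/\Theta$. The third identity follows. \qed

\smallskip
Given $j\ne i$, let $e'=\{x',y'\}$ with $x'=x^j$, $y'=y^j$ be the parallel edge, and mark its quantities by primes. Put $\tau=\tau_{ij}(x)$, whose absolute value is the same at all four corners of the square, and
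\[
z_x=u(x')-u(x),\quad z_y=u(y')-u(y),\quad\alpha_x=\kappa_j(x),\quad\alpha_y=\kappa_j(y),\quad
\alpha=\frac{c'}{c+c'},\quad k=c\,\alpha .
\]
The weight $k\le\min(c,c')$ is symmetric in $e,e'$. Because the flux is a gradient, we have
\begin{equation}\label{curl}
v'-v=z_y-z_x .
\end{equation}

\begin{lem}\label{square}
Let $\chi_\pi(\tau):=(1-\pi+\pi e^{-\tau})^{-1}-1$ for $\pi\in[0,1]$. With $\pi_i,\pi_j$ evaluated at $x$,
\begin{equation}\label{chi}
\frac{\alpha_y}{\alpha_x}=1+\chi_{\pi_j}(\tau),\qquad
\frac{\alpha}{\alpha_x}=1+\chi_{\pi_i\pi_j}(\tau),\qquad
|\chi_\pi(\tau)-\pi\tau|\le\pi\big(e^{|\tau|}-1-|\tau|\big).
\end{equation}
In particular, $\alpha$ lies between $\alpha_x$ and $\alpha_y$, and $e^{-|\tau|}\le\alpha_y/\alpha_x\le e^{|\tau|}$.
\end{lem}

\pf We have $1/\alpha_y=1+e^{-\tau}q(x)/q(x')$ and $\alpha_x\,q(x)/q(x')=\pi_j$, which gives the first identity. Exchanging $i$ and $j$, we get $\kappa_i(x)/\kappa_i(x')=1-\pi_i+\pi_ie^{-\tau}$. Substituting this in $1/\alpha=1+q(x)\kappa_i(x)/\big(q(x')\kappa_i(x')\big)$ gives the second. The estimate follows from $\chi_\pi(0)=0$, $\chi_\pi'(0)=\pi$ and $|\chi_\pi''|\le\chi_\pi'\le\pi e^{|\tau|}$. \qed

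\subsection{The Identity}

Define $\eta(p):=\alpha_x+\omega(p)(\alpha_y-\alpha_x)-\alpha$. The two lemmas show that
\begin{equation}\label{eta}
c\,|\eta|\le2c\,|\alpha_y-\alpha_x|\le2\big(e^{|\tau|}-1\big)\,k .
\end{equation}
Define also the vector $a(x)\in\R^n$ with components
\begin{equation}\label{a}
a_i(x):=\big(w_i(x)+\pi_i(x)\big)\frac{\cK_iu(x)}{\Theta_i(x)}=\kappa_i(x)\int\big(1-p+\pi_i(x)\big)F\ud p .
\end{equation}

\begin{prop}\label{bochner}{\bf \textsc{Bochner}-Type Identity:}
For all $\ell>0$ and all $u$, we have
\begin{equation}\label{id}
B=A+D+R+S-N .
\end{equation}
Here, with $\sum_{e,j}$ running over edges $e$ and directions $j$ transversal to $e$,
\begin{align*}
D&=\E\Big[\frac1\ell\sum_i(\cK_iu)^2\Big]=\sum_ec\,v^2\,\frac{\bar\ell_i}{rs},
&R&=\sum_{e,j}k\int\theta'(F-F')^2\ud p,\\
N&=\E\Big[\sum_{i\ne j}\hat\tau_{ij}\,a_i\,\pi_j\,\cK_ju\Big],
&S&=\sum_{e,j}c\int\eta\,\theta'F(F-F')\ud p,
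\end{align*}
for certain numbers $\hat\tau_{ij}(x)$ that satisfy $|\hat\tau_{ij}-\tau_{ij}|\le e^{|\tau_{ij}|}-1-|\tau_{ij}|$.
\end{prop}

\pf Differentiating $A_e=c\int v^2/\theta\ud p$ shows that $B$ is the sum, over all edges $e$ and all $j=1,\dots,n$, of
\[
B_{e,j}=c\int\big(F^2\dot\theta-2F\dot v\big)\ud p,\qquad
\dot\theta=(1-p)\cK_j\ell(x)+p\,\cK_j\ell(y),\quad\dot v=\cK_ju(y)-\cK_ju(x).
\]
For $j=i$ we have $\dot\theta=\bar\ell_i-\theta$ and $\dot v=-v$, so $B_{e,i}=A_e+cv^2\bar\ell_i/(rs)$. Since $\bar\ell_i/(rs)=\kappa_i(x)/r+\kappa_i(y)/s$, the two expressions for $D$ agree, and these terms add up to $A+D$.

Now let $j\ne i$. Then $\dot\theta=\alpha_x(\theta'-\theta)+(\alpha_y-\alpha_x)\,p\,(s'-s)$. By Lemma \ref{edge},
\[
\int F^2p\,(s'-s)\ud p=\int F^2\omega\,(\theta'-\theta)\ud p,\qquad\text{so}\qquad
\int F^2\dot\theta\ud p=\int(\alpha+\eta)F^2(\theta'-\theta)\ud p .
\]
By \eqref{curl}, $\dot v=\alpha(v'-v)+(\alpha_y-\alpha)z_y-(\alpha_x-\alpha)z_x$. From $v=\theta F$ and $v'=\theta'F'$ we get
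\begin{align*}
F^2(\theta'-\theta)-2F(v'-v)&=\theta'(F-F')^2+\theta F^2-\theta'F'^2,\\
F^2(\theta'-\theta)&=\theta'F(F-F')+F(v'-v).
\end{align*}
We use the first line for the terms with the factor $\alpha$, and the second for the term with the factor $\eta$. Lemma \ref{edge} gives $\int\eta F\ud p=\big(\alpha_x+w(\alpha_y-\alpha_x)-\alpha\big)v/\Theta$. Invoking \eqref{curl} once more, we arrive at
\begin{align*}
B_{e,j}={}&k\int\theta'(F-F')^2\ud p+c\int\eta\,\theta'F(F-F')\ud p+k\int\big(\theta F^2-\theta'F'^2\big)\ud p\\
&-\frac{c\,v}\Theta\big[w(\alpha_y-\alpha_x)+\alpha-\alpha_x\big]z_x
+\frac{c\,v}\Theta\big[(1-w)(\alpha_x-\alpha_y)+\alpha-\alpha_y\big]z_y .
\end{align*}
The first two terms add up to $R+S$. The third cancels against the corresponding term of $B_{e',j}$. The fifth is the fourth with $x$ and $y$ exchanged. Finally, since $cv=q(x)\cK_iu(x)$ and $\alpha_xz_x=\cK_ju(x)$, the fourth equals
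\[
-\,q(x)\,\frac{\cK_iu(x)}\Theta\,\big[w\,\chi_{\pi_j}(\tau)+\chi_{\pi_i\pi_j}(\tau)\big]\,\cK_ju(x).
\]
By \eqref{chi}, the bracket is $(w+\pi_i)\,\pi_j\,\hat\tau_{ij}(x)$ with $\hat\tau_{ij}$ as claimed. \qed

\begin{lem}\label{Nlem}
Let $N_0$ be defined as $N$, with $\tau_{ij}$ in place of $\hat\tau_{ij}$. Then
\[
\E\big[\ell\,|a|^2\big]\le\tfrac94D,\qquad
|N-N_0|\le\tfrac32\big(e^{4\sigma}-1-4\sigma\big)D,\qquad
|N|\le\tfrac32\big(e^{4\beta}-1\big)D .
\]
\end{lem}

\pf Split $a$ into its $w$-part and its $\pi$-part. Since $\ell\,w_i\le\Theta_i$ by \eqref{w}, the first has squared norm at most $D$ in $\mathbb L^2(\ell Q)$. The second has squared norm $\sum_ecv^2\pi_i\kappa_i\bar\ell_i/\Theta^2\le D/4$. The triangle inequality gives the first claim.

The function $(e^t-1-t)/t^2$ is increasing and $\sum_j\tau_{ij}^2\le16\sigma^2$. Hence all absolute row and column sums of $\hat\tau-\tau$, and so its operator norm, are at most $e^{4\sigma}-1-4\sigma\le e^{4\beta}-1-4\beta$. Also $\|\tau(x)\|_{\rm op}\le4\beta$ by \eqref{J}. The other claims follow from the first by \textsc{Cauchy--Schwarz}. \qed

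\section{Positive Curvature under a Spectral Condition}\label{sec5}

\begin{thm}\label{main}{\bf Geodesic Convexity of Entropy for Spin Systems:}
Consider the heat-bath dynamics of a strictly positive probability measure on $\{-1,1\}^n$, with $\beta,\sigma$ as in \eqref{beta}.
\begin{enumerate}
\item[(i)] There is a universal constant $C_0$ such that, whenever $\beta+C_0\sigma^2\le1$,
\[
\Rt\ \ge\ \tfrac12\big(1-\beta-C_0\sigma^2\big).
\]
\item[(ii)] Whenever $\beta<(\log2)/8$, we have the explicit bound $\ \displaystyle\Rt\ \ge\ \frac12\cdot\frac{2-e^{8\beta}}{3-2e^{4\beta}}\ >\ 0$.
\end{enumerate}
\end{thm}

By Proposition \ref{mono} the same bounds hold for every $\Rt_m$, and so do the inequalities of Remark \ref{cons}.

\begin{rem}
{\it Sharpness:} In the zero-field \textsc{Curie--Weiss} model $J_{ij}=\beta_0/n$, we have $\beta\to\beta_0$ and $\sigma\to0$. For $\beta_0\ge1$ the spectral gap, which dominates $\Rt$, is at most $n/\mathrm{Var}(\sum_ix_i)\to0$. So the threshold $1$ in (i) cannot be raised. Nor can the factor $\frac12$: for a single spin, $B/A=1+\Theta\,\bar\ell_1/(rs)$ tends to $1$ when first $\kappa_1(x)\to0$ and then $s/r\to\infty$.
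\end{rem}

\begin{rem}\label{earlier}
{\it Earlier Work:} Organizing a discrete \textsc{Bochner} formula by squares goes back to \textsc{Boudou et al.}\ (2006), \textsc{Caputo, Dai Pra \& Posta} (2009) and \textsc{Fathi \& Maas} (2016). For weakly interacting spins, \textsc{Erbar et al.}\ (2017) and \textsc{Pedrotti} (2023) bound $\Ric$ from below, and \textsc{Conforti} (2022) proves exponential decay of the \textsc{Fisher} information. Their conditions control sums of absolute values of interactions.

Spectral conditions are known to give \textsc{Poincar\'e} and (modified) log-\textsc{Sobolev} inequalities for \textsc{Ising} models; see \textsc{Bauerschmidt \& Bodineau} (2019), \textsc{Eldan, Koehler \& Zeitouni} (2022) and \textsc{Anari et al.}\ (2022). The parameter $\beta$ for general Hamiltonians is that of \textsc{Anari et al.}\ (2024). For small $\beta$, and on our time scale, their Theorem 2 gives a spectral gap of order one and a modified log-\textsc{Sobolev} constant $n^{-O(\beta)}$. \textsc{Wang} (2026) obtains a spectral gap from an integrated \textsc{Bakry--\'Emery} estimate on pairs of spins; in our terms, this concerns $m=2$. These are all inequalities for one function. Geodesic convexity requires Proposition \ref{equiv}(a) for unrelated $\ell$ and $u$, and Section \ref{sec7} will use this freedom.
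\end{rem}

\subsection{Two Estimates}

Lemma \ref{Nlem} suffices for part (ii). To reach the sharp threshold we redistribute $N_0$ among the vertices of each square. Put
\[
b_j:=\frac{\pi_j\,\cK_ju}{\bar\ell_j},\qquad N_1:=\E\Big[\ell\sum_{i\ne j}\tau_{ij}\,a_i\,b_j\Big].
\]

\begin{lem}\label{sharp}
We have $\E\big[\ell\,(|a|^2+4|b|^2)\big]\le A+D$. Consequently, $|N_1|\le\beta\,(A+D)$.
\end{lem}

\pf The second claim follows from the first, as $\|\tau\|_{\rm op}\le4\beta$ and $4|a||b|\le|a|^2+4|b|^2$. We prove the first edge by edge. Write $\kappa=\kappa_i(x)$, $\pi=1-\kappa$ and $\bar\ell=\pi r+\kappa s$. The edge $e$ contributes $cv^2\big(U/\Theta^2+4\pi\kappa/\bar\ell\,\big)$ to the left-hand side, where by \eqref{w}
\[
U=r\kappa\,(w+\pi)^2+s\pi\,(1-w+\kappa)^2=4\pi\kappa\,\Theta+(w-\pi)^2(\kappa r+\pi s).
\]
It contributes $cv^2\big(1/\Theta+\bar\ell/(rs)\big)$ to the right-hand side. Since $\bar\ell^{\,2}-4\pi\kappa rs=(\kappa s-\pi r)^2$ and $\Theta^2\ge rs$, it is enough to show
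\begin{equation}\label{two}
(w-\pi)^2(\kappa r+\pi s)\le(1-4\pi\kappa)\,\Theta+(\kappa s-\pi r)^2/\bar\ell .
\end{equation}
By homogeneity, symmetry and continuity we may take $r=e^{-\zeta}$, $s=e^\zeta$ with $\zeta>0$. Set $\mu=\kappa-\pi$ and $T=\tanh\zeta$. Then $\Theta=\sinh\zeta/\zeta$, and \eqref{w} gives $L:=2w-1=1/T-1/\zeta$. After division by $\cosh\zeta$, inequality \eqref{two} reads
\begin{equation}\label{three}
\tfrac14(1-\mu T)(\mu+L)^2\le\frac T\zeta\,\mu^2+\frac{(\mu+T)^2}{1+\mu T}.
\end{equation}
Now $T-L=1/\zeta-(1-T^2)/T$ lies in $[0,T^2/\zeta]$, because $T\le\zeta\le\sinh\zeta\cosh\zeta$. Thus $\vartheta:=1-L/T$ satisfies $0\le\vartheta\le T/\zeta\le1$. From $\mu+L=\vartheta\mu+(1-\vartheta)(\mu+T)$ and convexity, we get $(\mu+L)^2\le(T/\zeta)\mu^2+(\mu+T)^2$. Since $\frac14(1-\mu T)\le\min\{1,(1+\mu T)^{-1}\}$, this proves \eqref{three}. \qed

\begin{lem}\label{transfer}
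If $\sigma\le1$, then $|N_0-N_1|\le\frac12R+C\sigma^2(A+D)$.
\end{lem}

\pf We have $N_0-N_1=\E\sum_{i\ne j}\tau_{ij}\,a_i\,b_j\,\cK_j\ell$. Each of $\tau_{ij}$, $b_j$ and $q\,\cK_j\ell$ changes sign under $x\mapsto x^j$. Hence
\[
N_0-N_1=\frac12\sum_x\sum_{i\ne j}\big(q\,\tau_{ij}\,b_j\,\cK_j\ell\big)(x)\,\big[a_i(x)-a_i(x^j)\big].
\]
Here $|b_j\cK_j\ell|\le|\cK_ju|$, because $\pi_j\kappa_j|r'-r|\le\pi_jr+\kappa_jr'=\bar\ell_j$. By Lemma \ref{square}, both $\kappa_i$ and $\pi_i$ change by a factor between $e^{-|\tau|}$ and $e^{|\tau|}$ from $x$ to $x^j$. As $F$ has constant sign, the integral formula in \eqref{a} yields
\[
|a_i(x)-a_i(x^j)|\le C|\tau|\,|a_i(x)|+C\kappa_i(x)\int|F-F'|\ud p .
\]
Using $q(x)\kappa_i(x)\kappa_j(x)=c\,\alpha_x\le Ck$, we deduce
\begin{equation}\label{split}
|N_0-N_1|\le C\,\E\sum_{i\ne j}\tau_{ij}^2\,|a_i|\,|\cK_ju|+C\sum_x\sum_{i\ne j}k\,|\tau|\,|z_x|\int|F-F'|\ud p .
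\end{equation}
The matrix $(\tau_{ij}^2)$ has norm at most $16\sigma^2$, so the first term is at most $C\sigma^2D$ by Lemma \ref{Nlem}.

Let $\hat\Theta=\Theta(r+r',s+s')$, so that $1/\hat\Theta=\int(\theta+\theta')^{-1}\ud p$. By \textsc{Young}'s inequality, each summand of the second term in \eqref{split}, with its constant, is at most
\[
\frac k8\int(\theta+\theta')(F-F')^2\ud p+C\tau^2\,\frac{k\,z_x^2}{\hat\Theta}.
\]
The integrals add up to $R/2$, since each pair $(e,j)$ occurs for two vertices $x$, and $\theta$ and $\theta'$ contribute equally.

It remains to show that $kz_x^2/\hat\Theta$ is at most $C$ times the sum of $A_f$ over the four sides $f$ of the square; summation against $\tau^2$ then gives $C\sigma^2A$. We have $k\le Cc_f$ for each side, because $k\le\min(c,c')$, $c\le\min(q(x),q(y))$ and $\alpha\le C\min(\alpha_x,\alpha_y)$. If $r+r'\le s+s'$, then $\hat\Theta\ge r+r'\ge\Theta(r,r')$, and the side $\{x,x'\}$ suffices. Otherwise $\hat\Theta$ dominates each of $\Theta(s,s')$, $\Theta(r,s)$ and $\Theta(r',s')$. In that case we write $z_x=z_y+v-v'$ by \eqref{curl}, and use the other three sides. \qed

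\subsection{The Proof of Theorem \ref{main}}

We verify Proposition \ref{equiv}(a). Put $d=e^{|\tau|}-1$, $X=|F-F'|$ and $Y=|F'|$. From \eqref{eta} and $|F|\le X+Y$,
\begin{equation}\label{S}
|S|\le\sum_{e,j}k\int\theta'\,2d\,(X^2+XY)\ud p .
\end{equation}
By convexity, $d\le|\tau|(e^{4\sigma}-1)/(4\sigma)$ if $\sigma>0$. Since $k\le c'$, summing first over the $j$ transversal to a fixed $e'$ gives
\begin{equation}\label{Y}
\sum_{e,j}k\,d^2\int\theta'\,Y^2\ud p\le\big(e^{4\sigma}-1\big)^2A .
\end{equation}

{\it Part (ii).} Here $d\le\delta:=e^{4\beta}-1<\sqrt2-1$. We have $(1-2d)X^2-2dXY\ge-d^2Y^2/(1-2\delta)$, so \eqref{S} and \eqref{Y} give $R+S\ge-\delta^2A/(1-2\delta)$. Lemma \ref{Nlem} gives $|N|\le D$. By \eqref{id},
\[
B\ge\Big(1-\frac{\delta^2}{1-2\delta}\Big)A=\frac{2-e^{8\beta}}{3-2e^{4\beta}}\,A .
\]

{\it Part (i).} We take $C_0$ so large that $C_0\sigma^2\le1$ forces $e^{4\sigma}-1\le1/8$. Then $2d(X^2+XY)\le\frac12X^2+4d^2Y^2$, and so $|S|\le\frac12R+C\sigma^2A$. Lemmas \ref{Nlem}, \ref{sharp} and \ref{transfer} give
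\[
|N|\le|N-N_0|+|N_0-N_1|+|N_1|\le\tfrac12R+(\beta+C\sigma^2)(A+D).
\]
After enlarging $C_0$, we conclude from \eqref{id} that $B\ge(1-\beta-C_0\sigma^2)(A+D)\ge(1-\beta-C_0\sigma^2)A$. \qed

\section{The Transport Metric and the \textsc{Dobrushin} Condition}\label{sec6}

We show now that Theorem \ref{main} has no counterpart for the transport metric. Consider an \textsc{Ising} model with local fields $h(x)=f+Jx$, so that $\kappa_j=\frac12(1-x_j\tanh h_j)$.

\begin{prop}\label{upper}
If $\sigma\le1$, then for every configuration $x$ and every site $i$,
\begin{equation}\label{up}
\Ric\le1+C\sigma^2-\frac12\tanh h_i(x)\sum_jJ_{ij}\big(\tanh h_j(x)-x_j\big).
\end{equation}
In particular, the first inequality of \eqref{intro} holds.
\end{prop}

\pf By Theorem 4.5 of \textsc{Erbar \& Maas} (2012), $\Ric\ge\lambda$ is equivalent to
\[
\sum_ec_e\Big[\tfrac12\dot\Theta_e(\nabla\psi)^2-\Theta_e\nabla\psi\,\nabla\cK\psi\Big]\ge\lambda\sum_ec_e\Theta_e(\nabla\psi)^2
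\qquad\text{for all }\ell>0\text{ and all }\psi,
\]
where $\dot\Theta_e$ is the derivative of $\Theta_e$ along $T_t\ell$ at $t=0$. Take for $\psi$ the $i$th spin. Only edges in direction $i$ contribute, and on them $\nabla\cK\psi=-\nabla\psi$. Take $\ell$ independent of the $i$th spin. On these edges $\Theta_e=\ell$, and $\dot\Theta_e$ is the average of $\cK\ell$ over the endpoints. Both sides are then linear in $\ell$, so we may let $\ell$ tend to the indicator of $\{x,x^i\}$. In the notation of Section \ref{sec4}, this gives
\[
\lambda\le1+\frac12\sum_{j\ne i}\frac{\alpha-(\alpha_x+\alpha_y)/2}{1-\alpha}.
\]
By Lemma \ref{square}, the numerator is $\kappa_j\pi_j\big[(\pi_i-\frac12)\tau+O(\tau^2)\big]$. The denominator lies between $\pi_j(x)$ and $\pi_j(y)$, hence within a factor $e^{|\tau|}$ of $\pi_j(x)$. So the $j$th summand is
\[
\kappa_j\big(\pi_i-\tfrac12\big)\tau+O(\tau^2)=\tanh h_i\cdot J_{ij}\,(x_j-\tanh h_j)+O(J_{ij}^2),
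\]
which proves \eqref{up}. For the last claim, choose $x$ with $x_jJ_{ij}=-|J_{ij}|$ for all $j$, and choose fields for which $h_i(x)\to+\infty$ and $x_jh_j(x)\to-\infty$ for $j\ne i$. \qed

\smallskip
For spin glasses, no external field is needed to separate the two curvatures.

\begin{thm}\label{SK}{\bf The \textsc{Sherrington--Kirkpatrick} Model:}
Let $J_{ij}=\gamma\,g_{ij}/\sqrt n$, where $(g_{ij})_{i<j}$ are independent standard Gaussians and $0<\gamma\le1/25$ is fixed. With probability tending to one as $n\to\infty$,
\[
\Rt\ge\frac15\quad\text{for every external field},\qquad
\Ric\le-\frac{\gamma^2\sqrt n}{10}\quad\text{in zero field.}
\]
\end{thm}

\pf All asymptotics below hold in probability. It is classical that $\|J\|_{\rm op}\to2\gamma\le0.08$. The bound in Theorem \ref{main}(ii) decreases in $\beta$ and exceeds $0.21$ at $\beta=0.08$, so the first claim follows.

For the second we use \eqref{up} with $i=1$. Let $\xi=(g_{1j})_{j\ge2}$, let $J^\circ$ be the block of $J$ with indices $j\ge2$, and let $y=\operatorname{sgn}(J^\circ\xi)$. Given $\xi$, the coordinates of $J^\circ\xi$ are centered Gaussians with variances $\gamma^2+o(1)$ and covariances $\gamma^2\xi_j\xi_k/n=o(1)$, uniformly in $j\neq k$. \textsc{Chebyshev}'s inequality gives
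\[
\langle\xi,J^\circ y\rangle=\sum_j|(J^\circ\xi)_j|=\big(\gamma\sqrt{2/\pi}+o(1)\big)n,\qquad\langle\xi,y\rangle=o(n).
\]
Hence the indices with $\xi_jy_j<0$ carry asymptotically half of $\sum_j|\xi_j|\sim n\sqrt{2/\pi}$. Reversing the $l$ of them with largest $|\xi_j|$ raises $\langle\xi,y\rangle$ by at least $l/2$. We reverse them one at a time, as long as $\gamma\langle\xi,y\rangle<\sqrt n$; this takes $o(n)$ steps, and so changes $\langle\xi,J^\circ y\rangle$ by $o(n)$. Adjoining $x_1=1$, we obtain a configuration $x$ with
\[
1\le h_1(x)=o(\sqrt n),\qquad\sum_{j\ge2}\xi_jh_j(x)=\big(\gamma\sqrt{2/\pi}+o(1)\big)n .
\]
Now $|t-\tanh t|\le\min(|t|,t^2/\sqrt3)$ and $|h(x)|\le(2\gamma+o(1))\sqrt n$. We split the indices according to whether $|\xi_j|\le4$. A standard Gaussian $g$ satisfies $\mathbf E[g^2;|g|>4]<1/400$, so
\[
\sum_{j\ge2}|\xi_j|\,|h_j-\tanh h_j|\le\Big(\frac{16\gamma^2}{\sqrt3}+\frac\gamma{10}+o(1)\Big)n\le\big(0.47\gamma+o(1)\big)n .
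\]
Since $\sqrt{2/\pi}>0.79$, we get $\sum_jJ_{1j}\tanh h_j\ge0.3\,\gamma^2\sqrt n$ with probability tending to one. Finally $\sum_jJ_{1j}x_j=h_1=o(\sqrt n)$ and $\tanh h_1>0.76$. Thus \eqref{up} gives $\Ric\le-0.11\,\gamma^2\sqrt n+o(\sqrt n)$. \qed

\begin{rem}
We have not optimized the range of $\gamma$. The weaker property of a spectral gap is known on a much larger range: for $\gamma<1/2$ by \textsc{Wang} (2026), and in zero field for $\gamma<1$ according to the preprint \textsc{OpenAI} (2026). We do not know how far $\Rt$ remains positive, nor whether $\Rt\ge\Ric$ holds for every reversible chain.
\end{rem}

\section{An Isoperimetric Inequality}\label{sec7}

We close with an application in which the weight $\ell$ in Proposition \ref{equiv}(b) is built from the gradient of $u$. Let
\[
\Gamma u(x):=\frac12\sum_i\kappa_i(x)\big(u(x^i)-u(x)\big)^2,\qquad\text{so that}\qquad\E\,\Gamma u=\cE(u,u).
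\]
For $E\subset\cS$, let $s_E(x)$ be the number of sites $i$ for which exactly one of $x,x^i$ lies in $E$. A spectral gap bounds $Q(E)(1-Q(E))$ by a multiple of $\E\,s_E$. For product measures, \textsc{Talagrand} (1993) showed that $\E\sqrt{s_E}$ suffices, even with a logarithmic gain for small sets. We obtain the square root, though not the logarithm, whenever Theorem \ref{main} gives a positive bound.

\begin{thm}\label{iso}{\bf Isoperimetry of \textsc{Talagrand} Type:}
Suppose the heat-bath dynamics has $\beta\le1$ and $\Rt\ge\lambda>0$. Then for every $E\subset\cS$,
\[
Q(E)\big(1-Q(E)\big)\le\frac C\lambda\,\E\sqrt{\Gamma\mathbf 1_E}\le\frac C\lambda\,\E\sqrt{s_E}\le\frac{C\sqrt n}\lambda\,Q(s_E>0).
\]
\end{thm}

\pf Only the first inequality needs proof. We follow the semigroup strategy of \textsc{Ledoux} (1994), replacing his pointwise gradient bound by a fourth-moment estimate. By Proposition \ref{mono}, $\lambda$ is at most the spectral gap. Testing with a single spin shows that the gap is at most $1$.

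\smallskip
{\it Step 1: For $0\le u\le1$ we have $G:=\E(\Gamma u)^2\le C\lambda^{-1}\,\E(\cK u)^2$.}

Take $\ell\equiv1$ in \eqref{id}. Then $B=2\,\E(\cK u)^2$, $A=D=\cE(u,u)$ and $R=\sum_{e,j}k(v-v')^2$. By \eqref{eta} and Lemma \ref{Nlem}, $|S|+|N|\le\frac12R+C\cE(u,u)$. Hence $R\le4\,\E(\cK u)^2+C\cE(u,u)$.

Write $\Gamma=\Gamma u$. The triangle inequality in $\R^n$ and Lemma \ref{square} give
\[
\big(\sqrt\Gamma(x^j)-\sqrt\Gamma(x)\big)^2\le\big(u(x^j)-u(x)\big)^2+C\sum_{i\ne j}\kappa_i(x)\big[(v-v')^2+\tau_{ij}^2v^2\big].
\]
Multiplying by $q(x)\kappa_j(x)$ and summing, we obtain
\[
\cE(\sqrt\Gamma,\sqrt\Gamma)\le C\big(R+\cE(u,u)\big)\le C\lambda^{-1}\,\E(\cK u)^2,
\]
where the last step uses the spectral gap. Next, $\Gamma=\frac12\cK(u^2)-u\,\cK u$, so $G=-\frac12\cE(\Gamma,u^2)-\E[\Gamma\,u\,\cK u]$. Moreover,
\[
\tfrac12|\cE(\Gamma,u^2)|\le\sum_ec_e\,|\nabla\sqrt\Gamma|\,|\nabla u|\,\big(\sqrt\Gamma(x)+\sqrt\Gamma(y)\big)\le2\,\cE(\sqrt\Gamma,\sqrt\Gamma)^{1/2}\,G^{1/2}.
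\]
Thus $G^{1/2}\le2\,\cE(\sqrt\Gamma,\sqrt\Gamma)^{1/2}+\big(\E(\cK u)^2\big)^{1/2}$, which proves the claim.

\smallskip
{\it Step 2.} Let $E\ne\emptyset,\cS$. Put $u=\mathbf 1_E$, $P=\E\sqrt{\Gamma u}>0$ and $\ell=\sqrt{\Gamma u}+P$. Write $u_t=T_tu$, $\ell_t=T_t\ell$, $\cE_t=\cE(u_t,u_t)$ and $G_t=\E(\Gamma u_t)^2$. Since $1/\Theta\le\frac12(1/r+1/s)$, we have $A(\ell,u)\le\E[\Gamma u/\ell]\le P$. Proposition \ref{equiv}(b) gives $A(\ell_t,u_t)\le P$, while $\E\,\ell_t=2P$.

Fix $M>0$. Edges with $\ell_t\le M$ at both ends contribute at most $MP$ to $\cE_t$. The remaining edges contribute at most $2\,\E[\Gamma u_t\,;\ell_t>M]\le2(2PG_t/M)^{1/2}$. Optimizing over $M$ and using Step 1, we get
\[
\cE_t^3\le CP^2G_t\le\frac{CP^2}\lambda\,\E(\cK u_t)^2=-\frac{CP^2}{2\lambda}\,\frac{\mathrm d\cE_t}{\mathrm dt}.
\]
Integration yields $\cE_t\le CP/\sqrt{\lambda t}$. By the spectral gap,
\[
(1-e^{-2})\operatorname{Var}(u)\le\operatorname{Var}(u)-\operatorname{Var}(u_{1/\lambda})=2\int_0^{1/\lambda}\cE_t\ud t\le\frac{CP}\lambda .
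\]
Since $\operatorname{Var}(u)=Q(E)(1-Q(E))$, the proof is complete. \qed

\section*{Bibliography}
\begingroup\small\parindent=0pt\parskip=4pt

\textsc{Anari, N., Jain, V., Koehler, F., Pham, H.T. \& Vuong, T.-D.} (2022) Entropic independence: optimal mixing of down-up random walks. {\it Proceedings of STOC 2022.}

\textsc{Anari, N., Jain, V., Koehler, F., Pham, H.T. \& Vuong, T.-D.} (2024) Universality of spectral independence with applications to fast mixing in spin glasses. {\it Proceedings of SODA 2024.} arXiv:2307.10466.

\textsc{Bauerschmidt, R. \& Bodineau, T.} (2019) A very simple proof of the LSI for high temperature spin systems. {\it Journal of Functional Analysis} {\bf 276}, 2582--2588.

\textsc{Boudou, A.-S., Caputo, P., Dai Pra, P. \& Posta, G.} (2006) Spectral gap estimates for interacting particle systems via a Bochner-type identity. {\it Journal of Functional Analysis} {\bf 232}, 222--258.

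\textsc{Caputo, P., Dai Pra, P. \& Posta, G.} (2009) Convex entropy decay via the Bochner--Bakry--\'Emery approach. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} {\bf 45}, 734--753.

\textsc{Conforti, G.} (2022) A probabilistic approach to convex $(\phi)$-entropy decay for Markov chains. {\it Annals of Applied Probability} {\bf 32}, 932--973.

\textsc{Daneri, S. \& Savar\'e, G.} (2008) Eulerian calculus for the displacement convexity in the Wasserstein distance. {\it SIAM Journal on Mathematical Analysis} {\bf 40}, 1104--1122.

\textsc{Eldan, R., Koehler, F. \& Zeitouni, O.} (2022) A spectral condition for spectral gap: fast mixing in high-temperature Ising models. {\it Probability Theory and Related Fields} {\bf 182}, 1035--1051.

\textsc{Erbar, M., Henderson, C., Menz, G. \& Tetali, P.} (2017) Ricci curvature bounds for weakly interacting Markov chains. {\it Electronic Journal of Probability} {\bf 22}. arXiv:1602.05414.

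\textsc{Erbar, M. \& Maas, J.} (2012) Ricci curvature of finite Markov chains via convexity of the entropy. {\it Archive for Rational Mechanics and Analysis} {\bf 206}, 997--1038.

\textsc{Erbar, M. \& Maas, J.} (2014) Gradient flow structures for discrete porous medium equations. {\it Discrete and Continuous Dynamical Systems} {\bf 34}, 1355--1374.

\textsc{Fathi, M. \& Maas, J.} (2016) Entropic Ricci curvature bounds for discrete interacting systems. {\it Annals of Applied Probability} {\bf 26}, 1774--1806.

\textsc{Karatzas, I., Maas, J. \& Schachermayer, W.} (2021) Trajectorial dissipation and gradient flow for the relative entropy in Markov chains. {\it Communications in Information and Systems} {\bf 21}, 481--536. arXiv:2005.14177.

\textsc{Ledoux, M.} (1994) A simple analytic proof of an inequality by P. Buser. {\it Proceedings of the American Mathematical Society} {\bf 121}, 951--959.

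\textsc{Maas, J.} (2011) Gradient flows of the entropy for finite Markov chains. {\it Journal of Functional Analysis} {\bf 261}, 2250--2292.

\textsc{Mielke, A.} (2011) A gradient structure for reaction-diffusion systems and for energy-drift-diffusion systems. {\it Nonlinearity} {\bf 24}, 1329--1346.

\textsc{Mielke, A.} (2013) Geodesic convexity of the relative entropy in reversible Markov chains. {\it Calculus of Variations and Partial Differential Equations} {\bf 48}, 1--31.

\textsc{OpenAI} (2026) A spectral gap throughout the high-temperature Sherrington--Kirkpatrick phase. Preprint, {\it github.com/openai/math}.

\textsc{Otto, F. \& Villani, C.} (2000) Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. {\it Journal of Functional Analysis} {\bf 173}, 361--400.

\textsc{Otto, F. \& Westdickenberg, M.} (2005) Eulerian calculus for the contraction in the Wasserstein distance. {\it SIAM Journal on Mathematical Analysis} {\bf 37}, 1227--1255.

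\textsc{Pedrotti, F.} (2023) Contractive coupling rates and curvature lower bounds for Markov chains. arXiv:2308.00516.

\textsc{Talagrand, M.} (1993) Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. {\it Geometric and Functional Analysis} {\bf 3}, 295--314.

\textsc{Wang, S.} (2026) Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159.

\endgroup
\end{document}
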